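# Learning Requirements for the Operator Under Stealth Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning requirements of stealth attacks have been studied for an attacker that estimates the state covariance and an operator that knows it. Here both parties learn. The system has $N$ Gaussian state variables and a Jacobian of full column rank. The operator holds $L$ training samples, the attacker holds $K\ge N$ of them, and the covariance has an inverse Wishart posterior. For $K\ge(1+c)N$ and large $N$, the minimum ergodic cost over all attack distributions is determined within $O(N^{3/4})$ at every noise level. In the noiseless limit, for $N\ge6$ and $L\ge N+2$, it is determined within $7N/K$. In that limit, for large $N$, the operator needs between about $1.4$ and $2$ times the attacker's data to restore the cost that holds under perfect knowledge. When $K=L=N$, the noiseless cost falls from $N/2$ to $\log N+O(1)$. Up to an additive constant, no bounded state density gives a smaller cost.

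**Index Terms:** stealth attacks, data injection attacks, random matrix theory, predictive distributions

## 1. Introduction

Data injection attacks [1] corrupt the measurements from which a power system operator estimates the state. When the state is modelled as a random vector [2], the damage and the detectability of an attack can be combined into one information-theoretic cost, whose minimizer depends on the state covariance [3], [4]. Sun, Esnaola, Tulino and Poor [5] bound the ergodic cost of an attacker that uses a sample covariance instead, and they characterize its asymptotics in [6]. In both papers the attack is a prescribed Gaussian one, and the operator knows the true distribution of the measurements. Detection from training data [7], including adversarial detection [8], has been studied for finite alphabets through error exponents.

The operator also obtains its statistics from historical data. This paper asks how much data the operator needs relative to the attacker, a question that appears to be new for stealth attacks. We minimize over all attack distributions and prove matching upper and lower bounds. Theorems 1 and 2 cover large systems at every noise level when $K$ exceeds $N$ by a constant factor. Theorem 3 shows that, without noise, the operator's learning error enters with twice the weight of the attacker's and with the opposite sign, to leading order. Scarcity of shared data then helps the attacker. Theorem 4 determines how far this effect can go.

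## 2. System Model

### 2.1. State Estimation and Training Data

The measurements without and with an attack are
$$Y=\mathbf HX+Z,\qquad Y_A=\mathbf HX+Z+A .$$
Here $\mathbf H\in\mathbb R^{M\times N}$ has rank $N$, $X\sim\mathcal N(0,\mathbf\Sigma)$, and $Z\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent noise with $\sigma\ge0$. Logarithms are natural, and $|\cdot|$ applied to a matrix is the determinant.

Given $\mathbf\Sigma$, the training samples $X_1,\dots,X_L$ are independent copies of $X$. The operator holds all of them and the attacker holds the first $K$, where $N\le K\le L$. Both know $\mathbf H$, $\sigma$, $K$ and $L$. Put $\mathbf S_J=\sum_{i\le J}X_iX_i^{\mathsf T}$. We condition throughout on an arbitrary $\mathbf S_K\succ0$ and take
$$\mathbf\Sigma^{-1}\sim W_N(K,\mathbf S_K^{-1}).\tag{1}$$
This is the posterior under the Jeffreys prior. It also covers a conjugate prior with integer degrees of freedom, if its pseudo-samples are counted in $K$ and $L$.

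### 2.2. Information-Theoretic Attacks

The cost in [3] is the effective secrecy [9], namely $I(X;Y_A)+D(P_{Y_A}\|P_Y)$. We evaluate it given the operator's data:
$$f(A)=\mathbb E\,D\big(P_{XY_A|\mathbf S_L}\,\|\,P_{X|\mathbf S_L}P_{Y|\mathbf S_L}\big),\qquad F_\sigma(K,L)=\inf_A f(A).\tag{2}$$
The attack may have any distribution depending on the attacker's data. Given those data, it is independent of all other variables. A small cost favors the attacker.

Write $\mathbf H=\mathbf Q\mathbf H_0$, where $\mathbf Q$ has orthonormal columns and $\mathbf H_0$ is invertible. Projecting the measurements on the range of $\mathbf Q$ cannot increase the divergence, and leaves it unchanged if $A$ lies in that range. The model (1) is preserved under $X\mapsto\mathbf H_0X$. We therefore take $\mathbf H=\mathbf I_N$ from now on.

If $\mathbf\Sigma$ were revealed to both parties, the optimal attack would be $\mathcal N(0,\mathbf\Sigma)$ [3], [4]. Its expected cost is the benchmark
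$$F^\star_\sigma=\tfrac12\,\mathbb E\operatorname{tr}\big(\mathbf\Sigma(\mathbf\Sigma+\sigma^2\mathbf I)^{-1}\big),\qquad F_0^\star=N/2 .$$

## 3. Learning Attack Construction

Let $\nu=L-N+1$ and $\mathbf\Lambda=\mathbf S_L/\nu$. Given $\mathbf S_L$, the state has the multivariate Student distribution [10]:
$$X=\mathbf\Lambda^{1/2}G/\sqrt U,$$
where $G\sim\mathcal N(0,\mathbf I)$ and $U\sim\chi^2_\nu/\nu$ are independent. Hence the density $p(y|\mathbf S_L)$ of $Y$ is the average over $U$ of the densities of $\mathcal N(0,\mathbf P_U^{-1})$, where
$$\mathbf P_u=(\mathbf\Lambda/u+\sigma^2\mathbf I)^{-1}.$$
Diagonalizing $\mathbf\Lambda$ shows that $\mathbf P_u$ is concave in $u$ and that
$$0\preceq\partial_u\mathbf P_u\preceq\mathbf P_u/u,\qquad \mathbf P_u\mathbf\Lambda\preceq u\mathbf I,\qquad\sigma^2\mathbf P_u\preceq\mathbf I.\tag{3}$$

The attacker does not know $\mathbf P_u$ but can compute $\bar{\mathbf P}_u=\mathbb E\mathbf P_u$. The proposed attack is
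$$A_u\sim\mathcal N\big(0,\bar{\mathbf P}_u^{-1}-\sigma^2\mathbf I\big),\tag{4}$$
whose covariance is positive semidefinite by (3). The parameter $u>0$ is chosen to minimize
$$\Gamma(u)=\tfrac12\Big[\nu r(u)+\mathbb E\operatorname{tr}(\mathbf P_u\mathbf\Lambda)+\big(\log|\bar{\mathbf P}_u|-\mathbb E\log|\mathbf P_u|\big)\Big],\tag{5}$$
where $r(u)=u-1-\log u$. The three terms are nonnegative and the first diverges at $0$ and $\infty$, so the minimum $\Gamma^\star$ is attained. The next lemma compares (4) with all other attacks.

**Lemma 1.** *Let $\ell(w)=-\mathbb E\log p(X+w|\mathbf S_L)$. If $A+Z$ has a density $q$, then $f(A)=\int q\log(qe^{\ell})$. Otherwise $f(A)=\infty$. Consequently*
$$F_\sigma(K,L)\ge-\log\int e^{-\ell(w)}dw,\tag{6}$$
*with equality for $\sigma=0$. Moreover, $F_\sigma\le F_0$ and $F_\sigma\to F_0$ as $\sigma\to0$.*

*Proof.* The cost is the expected divergence of the law of $A+Z$ from the random density $\tilde p=p(X+\cdot\,|\mathbf S_L)$. Tonelli's theorem applied to $q\log(q/\tilde p)-q+\tilde p\ge0$ gives the formula. Its minimizer is $q\propto e^{-\ell}$, which is feasible when $\sigma=0$.

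The inequality $F_\sigma\le F_0$ follows from data processing. For the limit, take nearly optimal attacks of bounded cost along a sequence $\sigma\to0$. The laws $P_Y$ are tight and $D(P_{Y_A}\|P_Y)$ is bounded, so the laws of $Y_A$, and hence of $A$, are tight. Along a weakly convergent subsequence, lower semicontinuity of the divergence gives $F_0\le\liminf F_\sigma$. ∎

## 4. Bounds for Ergodic Attack Performance

### 4.1. Auxiliary Results in Random Matrix Theory

Let $\mathbf B=\mathbf S_K^{1/2}\mathbf S_L^{-1}\mathbf S_K^{1/2}$, and let $\mathbf W_J\sim W_N(J,\mathbf I)$. With $\psi$ the digamma function, define
$$\delta(J)=-\tfrac12\mathbb E\log|\mathbf W_J/J|=\tfrac12\sum_{i=0}^{N-1}\Big[\log\tfrac J2-\psi\big(\tfrac{J-i}2\big)\Big],$$
$$d(x)=\frac12+\frac{1-x}{2x}\log(1-x)=\sum_{k\ge1}\frac{x^k}{2k(k+1)},\qquad 0<x\le1 .$$
Note that $2Nd(N/J)=\int_0^N\log\frac J{J-s}\,ds$ and $\log t-1/t<\psi(t)<\log t$. Thus the $i$-th summand of $2\delta(J)$ and the integral over $[i,i+1]$ both exceed $\log\frac J{J-i}$ by an amount in $[0,2/(J-i)]$. Since $J-i\ge J(N-i)/N$,
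$$|\delta(J)-Nd(N/J)|\le (N/J)(1+\log N),\qquad J\ge N.\tag{7}$$

**Lemma 2.** *The matrix $\mathbf B$ is distributed as the leading $N\times N$ block of a uniformly random projection of rank $K$ in $\mathbb R^L$. In particular, $\mathbb E\mathbf B=(K/L)\mathbf I$, $\mathbb E\log B_{11}=\psi(K/2)-\psi(L/2)$, and*
$$\log|\mathbb E\mathbf B|-\mathbb E\log|\mathbf B|=2\delta(K)-2\delta(L).\tag{8}$$

*Proof.* By (1), $\mathbf S_K^{-1/2}[X_{K+1},\dots,X_L]=\mathbf W_K^{-1/2}\mathbf G$, where $\mathbf G$ is standard Gaussian and independent of $\mathbf W_K$. Set $\mathbf W_L=\mathbf W_K+\mathbf G\mathbf G^{\mathsf T}$. Then
$$\mathbf B=\mathbf W_K^{1/2}\mathbf W_L^{-1}\mathbf W_K^{1/2}\overset d=\mathbf W_L^{-1/2}\mathbf W_K\mathbf W_L^{-1/2},\tag{9}$$
because the two matrices have the same eigenvalues and orthogonally invariant laws. Write $\mathbf W_K=\mathbf G_0\mathbf G_0^{\mathsf T}$ with $\mathbf G_0$ standard Gaussian. Then $\mathbf W_L^{-1/2}[\mathbf G_0\ \mathbf G]$ is distributed as the first $N$ rows of a Haar orthogonal matrix, which proves the first claim. It follows that $B_{11}$ has the Beta law with parameters $K/2$ and $(L-K)/2$. Taking determinants in (9) gives (8). ∎

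**Lemma 3.** *Let $K\ge N+2$, $\kappa=2/(K-N-1)$ and $Q=w^{\mathsf T}\mathbf P_uw$ with $w\ne0$. Then*
$$\operatorname{var}Q\le\kappa\,\mathbb EQ^2,\qquad\operatorname{var}\log Q\le\kappa,$$
$$\operatorname{var}\log|\mathbf P_u|\le\kappa N,\qquad\operatorname{var}\operatorname{tr}(\mathbf P_u\mathbf\Lambda)\le\kappa u^2N .$$

*Proof.* The case $L=K$ is trivial. Otherwise $\mathbf B\overset d=\mathbf I-\mathbf R\mathbf R^{\mathsf T}$, where $\mathbf R$ is an $N\times(L-K)$ block of a Haar matrix. On the convex set $\|\mathbf R\|<1$, this block has density proportional to $e^{-V}$ with $V=-\kappa^{-1}\log|\mathbf B|$ [11, Ch. 7]. Along a line $\mathbf R+t\mathbf D$,
$$\kappa\ddot V=\operatorname{tr}\big((\mathbf B^{-1}\dot{\mathbf B})^2\big)+2\operatorname{tr}(\mathbf B^{-1}\mathbf D\mathbf D^{\mathsf T}).$$
Write $n^2$ for the first term. The Brascamp–Lieb inequality [12, Thm. 4.1] states that $\operatorname{var}g\le\mathbb E[\nabla g^{\mathsf T}(\nabla^2V)^{-1}\nabla g]$. Therefore $\operatorname{var}g\le\kappa\,\mathbb E\beta^2$ whenever $|\dot g|\le\beta(\mathbf R)\,n$ in every direction.

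We have $\dot{\mathbf P}_u=-\mathbf P_u\dot{\mathbf\Lambda}\mathbf P_u/u$, and $\mathbf P_u^{1/2}(\mathbf\Lambda/u)^{1/2}$ is a contraction. Hence
$$\|\mathbf P_u^{-1/2}\dot{\mathbf P}_u\mathbf P_u^{-1/2}\|_F\le\|\mathbf\Lambda^{-1/2}\dot{\mathbf\Lambda}\mathbf\Lambda^{-1/2}\|_F=n .$$
For the four functions in the statement we may thus take $\beta=Q$, $1$, $\sqrt N$ and $u\sqrt N$. The last choice uses (3) and $\operatorname{tr}(\mathbf P_u\mathbf\Lambda)=u(N-\sigma^2\operatorname{tr}\mathbf P_u)$. ∎

**Lemma 4.** *Let $x=N/K\le1/4$, $\mathbf\Delta=(L/K)\mathbf B-\mathbf I$ and $\epsilon=1/K-1/L$. For fixed $k$ and large $N$,*
$$\mathbb E\|\mathbf\Delta\|^k=O(x^{k/2}),\qquad\mathbb E\|(\mathbf I+\mathbf\Delta)^{-1}\|^k=O(1).$$
*For symmetric $\mathbf M$ with $\|\mathbf M\|\le1$, we have $\mathbb E[\mathbf\Delta\mathbf M\mathbf\Delta]=\epsilon\operatorname{tr}(\mathbf M)\mathbf I+O(1/K)$ in operator norm. The same statements hold for $\mathbf\Delta=\mathbf W_K/K-\mathbf I$ with $\epsilon=1/K$.*

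*Proof.* The singular values of an $N\times J$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt J$ with probability at least $1-2e^{-t^2/2}$ [13, Cor. 5.35]. For $J\geq N+4$ and $t\ge1$, the smallest one is below $(J-N+1)/(et\sqrt J)$ with probability at most $t^{-(J-N+1)}$ [14, Prop. 10.4]. These bounds give the moment estimates for $\mathbf W_K/K$ and $\mathbf W_L/L$. Equation (9) and Hölder's inequality transfer them to $\mathbf B$.

The random projection in Lemma 2 is orthogonally invariant and has constant trace. This forces
$$\mathbb E[\Delta_{ij}\Delta_{kl}]=\alpha\big(I_{ik}I_{jl}+I_{il}I_{jk}-\tfrac2LI_{ij}I_{kl}\big).$$
The Beta variance gives $\mathbb E\Delta_{11}^2=2(L-K)/(K(L+2))$, so $\alpha=\epsilon(1+O(1/L))$. This yields the formula for $\mathbb E[\mathbf\Delta\mathbf M\mathbf\Delta]$. In the Wishart case that expectation equals $(\operatorname{tr}(\mathbf M)\mathbf I+\mathbf M)/K$. ∎

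### 4.2. Main Results

The first theorem reduces the optimization over attack distributions to one scalar parameter.

**Theorem 1.** *For every $c>0$ there are $C$ and $N_0$ such that, for $N\ge N_0$, $L\ge K\ge(1+c)N$, and all $\sigma\ge0$ and $\mathbf S_K\succ0$,*
$$\Gamma^\star-CN^{3/4}\le F_\sigma(K,L)\le\Gamma^\star+C .$$
*The attack (4), with $u$ minimizing $\Gamma$, satisfies the upper bound.*

*Proof.* Below, $C$ denotes constants that depend only on $c$. Put $m=\mathbb EU^{-1}=\nu/(\nu-2)$, and note that $\nu\ge cN$.

*Step 1: size of $\Gamma^\star$.* The matrix $\mathbf\Omega=\mathbf\Lambda^{-1}$ is linear in $\mathbf B$, and $\mathbf P_1=\mathbf\Omega(\mathbf I+\sigma^2\mathbf\Omega)^{-1}$ is operator concave in $\mathbf\Omega$. Jensen's inequality, applied to this map and to $\log|\mathbf I+\sigma^2\mathbf\Omega|$, gives
$$\log|\bar{\mathbf P}_1|-\mathbb E\log|\mathbf P_1|\le\log|\mathbb E\mathbf\Omega|-\mathbb E\log|\mathbf\Omega|\le2\delta(K).$$
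By (7), $\Gamma^\star\le\Gamma(1)\le N/2+\delta(K)\le CN$.

*Step 2: upper bound.* In the mixture defining $p(y|\mathbf S_L)$, change the mixing law to that of $uU$ and apply Jensen's inequality to the logarithm. The change costs $D(P_{uU}\|P_U)=\nu r(u)/2$. Lemma 1 then gives
$$2f(A_u)\le\nu r(u)+\log|\bar{\mathbf P}_u|-N+\mathbb E\operatorname{tr}\big(\mathbf P_{uU}(\bar{\mathbf P}_u^{-1}+m\mathbf\Lambda)\big)-\mathbb E\log|\mathbf P_{uU}| .$$
Concavity in $U$ gives $\mathbb E_U\mathbf P_{uU}\preceq\mathbf P_u$. Concavity in $1/U$ gives $-\mathbb E_U\log|\mathbf P_{uU}|\le-\log|\mathbf P_u|+N\log m$. Therefore $f(A_u)\le m\Gamma(u)+\frac N2\log m$, which is at most $\Gamma^\star+C$ at the minimizer.

*Step 3: replacing the mixture by a maximum.* Let $\eta=N^{-1/4}$. The Chernoff bound gives $\mathbb P(\nu r(U)/2>t)\le2e^{-t}$, so $\mathbb Ee^{(1-\eta)\nu r(U)/2}\le2/\eta$. For fixed $w\neq0$ and $y=X+w$, it follows that
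$$-2\log p(y|\mathbf S_L)\ge N\log2\pi-2\log(2/\eta)-\log|\mathbf P_1|+\inf_u\Psi(u),\tag{10}$$
where
$$\Psi(u)=y^{\mathsf T}\mathbf P_uy-\log|\mathbf P_u\mathbf P_1^{-1}|+(1-\eta)\nu r(u).$$
By (3), $\Psi$ is nondecreasing beyond $\bar u=1+2/c$. We may therefore restrict to $u\le\bar u$, and always $\inf\Psi\ge-N\log\bar u$.

*Step 4: concentration on a grid.* Let $\mathcal G=\{e^{j\eta}:j\in\mathbb Z\}\cap(0,\bar u]$, and put
$$s(v)=1+|\log v|,\qquad T(v)=N+\nu r(v).$$
Since $|\log v|\le1+r(v)$, we have $Ns(v)\le CT(v)$. For $v\in\mathcal G$ consider the inequalities
$$\begin{aligned}
w^{\mathsf T}\mathbf P_vw&\ge e^{-\eta s(v)}\,w^{\mathsf T}\bar{\mathbf P}_vw,\\
\log|\mathbf P_v\mathbf P_1^{-1}|&\le\mathbb E\log|\mathbf P_v\mathbf P_1^{-1}|+\eta Ns(v),\\
X^{\mathsf T}\mathbf P_vX&\ge\mathbb E\operatorname{tr}(\mathbf P_v\mathbf\Lambda)-\eta Ns(v),\\
(w^{\mathsf T}\mathbf P_vX)^2&\le\eta^2Ns(v)\,w^{\mathsf T}\mathbf P_vw .
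\end{aligned}\tag{11}$$
By Markov's inequality, each fails with probability at most $C/(N\eta^2s(v)^2)$. The required second moments are as follows.

- For the first, a mean and a median differ by at most a standard deviation. By Lemma 3, both $\log\mathbb EQ$ and $\mathbb E\log Q$ are within $C/\sqrt N$ of a median of $\log Q$. Hence $\mathbb E(\log Q-\log\mathbb EQ)^2\le C/N$.
- For the second, Lemma 3 bounds the variance by $C$.
- For the third, $X=\mathbf\Lambda^{1/2}G/\sqrt U$ and (3) give $\mathbb E(X^{\mathsf T}\mathbf P_vX-\operatorname{tr}(\mathbf P_v\mathbf\Lambda))^2\le C(N+N^2/\nu)$. Lemma 3 bounds the variance of the trace by $C$.
- For the fourth, $\mathbb E[(w^{\mathsf T}\mathbf P_vX)^2|\mathbf S_L]\le mv\,w^{\mathsf T}\mathbf P_vw$, and $vs(v)\le C$.

Since $\sum_{\mathcal G}s(v)^{-2}\le C/\eta$, all of (11) holds on the whole grid with probability at least $1-C/(N\eta^3)=1-C\eta$.

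*Step 5: lower bound.* Round $u\le\bar u$ towards $1$ to a grid point $v$. Then $r(v)\le r(u)$ and $e^{-\eta}\mathbf P_v\preceq\mathbf P_u\preceq e^\eta\mathbf P_v$. The last line of (11) implies
$$2|w^{\mathsf T}\mathbf P_vX|\le\eta\,w^{\mathsf T}\mathbf P_vw+\eta Ns(v).$$
On the event of Step 4 we obtain
$$\inf_u\Psi(u)\ge\inf_{v\in\mathcal G}\Big\{e^{-C\eta s(v)}w^{\mathsf T}\bar{\mathbf P}_vw+g(v)-C\eta T(v)\Big\},\tag{12}$$
where
$$g(v)=\nu r(v)+\mathbb E\operatorname{tr}(\mathbf P_v\mathbf\Lambda)-\mathbb E\log|\mathbf P_v\mathbf P_1^{-1}| .$$
The right side of (12) is deterministic. Since $\inf\Psi\ge-N\log\bar u$, the expectation of $\inf\Psi$ is at least $1-C\eta$ times that side, minus $C\eta N$. As $|g(v)|\le CT(v)$, inequality (12) holds for $\mathbb E\inf\Psi$ with a larger $C$.

Insert this into the expectation of (10), bound the resulting supremum over $\mathcal G$ by a sum, and evaluate the Gaussian integrals in $w$:
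$$\int e^{-\ell(w)}dw\le\frac2\eta\sum_{v\in\mathcal G}e^{-\Gamma(v)+C\eta T(v)} .$$
Because $\nu r(v)\le2\Gamma(v)$ and $\eta\nu\ge2$ for large $N$,
$$\Gamma(v)-C\eta T(v)\ge(1-C'\eta)\Gamma^\star+r(v)-C\eta N,\qquad C'=2C+1 .$$
Finally, $\sum_{\mathcal G}e^{-r(v)}\le C/\eta$. Step 1 and (6) give $F_\sigma\ge\Gamma^\star-C\eta N$. ∎

The next theorem separates the contributions of the two parties. Let $\hat{\mathbf\Sigma}=\mathbf S_K/K$ and
$$\mathbf\Theta=\hat{\mathbf\Sigma}(\hat{\mathbf\Sigma}+\sigma^2\mathbf I)^{-1},\qquad a=\operatorname{tr}\mathbf\Theta,\qquad b=\operatorname{tr}\mathbf\Theta^2 .$$
In the original coordinates, $\mathbf\Theta$ has eigenvalues $\lambda_i/(\lambda_i+\sigma^2)$, where the $\lambda_i$ are the nonzero eigenvalues of $\mathbf H\hat{\mathbf\Sigma}\mathbf H^{\mathsf T}$.

**Theorem 2.** *For large $N$ and $L\ge K\ge4N$, uniformly in $\sigma\ge0$ and $\mathbf S_K\succ0$,*
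$$F_\sigma(K,L)-F^\star_\sigma=\frac{a^2}{4K}-\frac{b^2+2ab-a^2}{4L}+O\big(N(N/K)^{3/2}+N^{3/4}\big).$$

*Proof.* Use the notation of Lemma 4, and write $\simeq$ for equality up to $O(Nx^{3/2}+1)$. By (3), the equation $\Gamma'(u)=0$ implies $\nu|u-1|\le N(u+1)$. We may therefore restrict to $u\in[1/2,2]$ with $|u-1|\le4N/L$.

Put $v=u\nu/L$ and $\mathbf\Theta_v=\hat{\mathbf\Sigma}(\hat{\mathbf\Sigma}+v\sigma^2\mathbf I)^{-1}$, and let $\mathbf D=(\mathbf I-\mathbf\Theta_v)^{1/2}$. Then $\|\mathbf\Theta_v-\mathbf\Theta\|=O(x)$ and
$$\mathbf\Lambda/u=\hat{\mathbf\Sigma}^{1/2}(\mathbf I+\mathbf\Delta)^{-1}\hat{\mathbf\Sigma}^{1/2}/v .$$
A second order expansion and Lemma 4 give
$$\mathbb E\operatorname{tr}(\mathbf P_u\mathbf\Lambda)=u\,\mathbb E\operatorname{tr}\big(\mathbf\Theta_v(\mathbf I+\mathbf D\mathbf\Delta\mathbf D)^{-1}\big)\simeq u\operatorname{tr}\mathbf\Theta_v+\epsilon(a-b)(N-a).\tag{13}$$

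Next, $\mathbf P_u^{-1}$ is congruent, through a deterministic matrix, to $\mathbf I+\mathbf\Xi$, where
$$\mathbf\Xi=\mathbf\Theta_v^{1/2}\big((\mathbf I+\mathbf\Delta)^{-1}-\mathbf I\big)\mathbf\Theta_v^{1/2}.$$
Since $\mathbb E\mathbf\Delta=0$, we have $\|\mathbb E\mathbf\Xi\|=O(x)$. The last term in the brackets of (5) is therefore
$$\log|\mathbb E(\mathbf I+\mathbf\Xi)^{-1}|+\mathbb E\log|\mathbf I+\mathbf\Xi|\simeq\tfrac12\mathbb E\operatorname{tr}\mathbf\Xi^2\simeq\tfrac12\epsilon a^2 .$$
In both expansions the cubic remainders are $O(Nx^{3/2})$. This follows from Lemma 4, Hölder's inequality, and the bounds
$$\|(\mathbf I+\mathbf D\mathbf\Delta\mathbf D)^{-1}\|\le1+\|(\mathbf I+\mathbf\Delta)^{-1}\|,\qquad\|(\mathbf I+\mathbf\Xi)^{-1}\|\le1+\|\mathbf\Delta\| .$$

Now $v-1=u-1-N/L+O(x^2+1/L)$, and the derivative of $\operatorname{tr}\mathbf\Theta_v$ at $v=1$ is $b-a$. Also $\nu r(u)\simeq L(u-1)^2/2$. Hence
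$$2\Gamma(u)\simeq\frac L2(u-1)^2+(u-1)b+a+\frac NL(a-b)+\epsilon\Big[(a-b)(N-a)+\frac{a^2}2\Big].$$
The first two terms have minimum $-b^2/(2L)$, attained at the admissible point $u=1-b/L$.

By (1), the expansion (13) with $u=v=1$ and $\mathbf\Delta=\mathbf W_K/K-\mathbf I$ gives $2F^\star_\sigma\simeq a+(a-b)(N-a)/K$. Subtract and apply Theorem 1. ∎

To interpret the result, suppose that $a/N$ stays away from zero and $b/a\to\theta$. Let $N\to\infty$ first and then $K/N\to\infty$, with $L/K$ fixed. The cost is then below or above the benchmark according as $L/K$ is below or above
$$\theta^2+2\theta-1 .$$
In particular, shared data ($L=K$) favor the attacker when $\theta>\sqrt3-1$. Without noise $\theta=1$ and the threshold is $2$. In that case a much finer estimate holds, down to $K=N$.

**Theorem 3.** *Let $N\ge6$, $L\ge K\ge N$ and $L\ge N+2$. Then*
$$\Big|F_0(K,L)-\frac\nu2\log\frac{L+1}\nu-\delta(K)+\delta(L)\Big|\le\frac{7N}K .\tag{14}$$
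*Consequently, with an absolute implied constant,*
$$F_0(K,L)=\frac N2+N\,d\Big(\frac NK\Big)-2N\,d\Big(\frac NL\Big)+O\Big(\frac NK\log N\Big).\tag{15}$$

*Proof.* By linear invariance we may take $\mathbf S_K=\mathbf I$. The vector $\xi=\mathbf B^{1/2}X$ is independent of $\mathbf B$ and has density $c_\nu(1+\|\xi\|^2)^{-(L+1)/2}$. Thus
$$\ell(w)=-\log c_\nu-\tfrac12\mathbb E\log|\mathbf B|+\tfrac{L+1}2\varphi(w),$$
where $\varphi(w)=\mathbb E\log(1+\|\xi+\mathbf B^{1/2}w\|^2)$. A change of scale gives
$$c_\nu\int(\alpha+\beta\|w\|^2)^{-(L+1)/2}dw=\alpha^{-\nu/2}\beta^{-N/2}.$$
By Lemma 1 and (8), an upper or lower bound of the form $\log(\alpha+\beta\|w\|^2)$ on $\varphi$ therefore bounds $F_0$, in the same direction, by
$$\frac\nu2\log\alpha+\frac N2\log\frac{\beta L}K+\delta(K)-\delta(L).\tag{16}$$

For the upper bound, Jensen's inequality allows $\alpha=1+N/(\nu-2)$ and $\beta=K/L$. The excess over the main term in (14) is
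$$\frac\nu2\log\Big(1+\frac{2N}{(\nu-2)(L+1)}\Big)\le\frac{3N}{L+1}.$$

For the lower bound, put $\rho=\|\xi\|$, $\omega=\|\mathbf B^{1/2}w\|$, $s=1+\rho^2+\omega^2$ and $z=2\rho\omega/s\le1$. The cosine $t$ of the angle between the two vectors is symmetric and independent of $(\rho,\omega)$. It satisfies $\mathbb E[t^2/(1-t^2)]=1/(N-3)$. Hence
$$\begin{aligned}
\mathbb E_t\log(s+2\rho\omega t)&=\log s+\tfrac12\mathbb E_t\log(1-z^2t^2)\\
&\ge\log s-\frac{z^2}{2(N-3)}\\
&\ge\log\Big(1+\rho^2+\Big(1-\frac{2\zeta}{N-3}\Big)\omega^2\Big),
\end{aligned}$$
where $\zeta=\rho^2/(1+\rho^2)$. The last step uses $e^{-y}\ge1-y$ and $sz^2\le4\zeta\omega^2$.

The function $(y_1,y_2)\mapsto\log(e^{y_1}+e^{y_2})$ is convex, and $\omega^2\overset d=B_{11}\|w\|^2$. Moreover $\mathbb E\zeta=N/(L+1)$. Jensen's inequality therefore allows
$$\log\alpha=-\mathbb E\log(1-\zeta)\ge\log\frac{L+1}\nu,$$
$$\log\beta=\mathbb E\log B_{11}+\mathbb E\log\Big(1-\frac{2\zeta}{N-3}\Big)\ge\log\frac KL-\frac2K-\frac{2N}{(N-5)(L+1)} .$$
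Since $N/(N-5)\le6$, substitution in (16) proves (14).

Finally, $\frac\nu2\log\frac{L+1}\nu=\frac N2-Nd(\frac N{L+1})$. By the integral formula for $d$, replacing $L+1$ by $L$ on the right changes it by at most $\frac12\int_0^N\log(1+\frac1{L-s})ds=O(\frac NL\log N)$. Together with (7), this proves (15). ∎

For comparison, the noiseless ergodic cost in [5], with $K$ degrees of freedom, is $N/2+\delta(K)$. The term $-2Nd(N/L)$ in (15) is the effect of the operator's learning.

**Corollary 1.** *Define $\gamma(x)$ by $2d(x/\gamma)=d(x)$. It decreases from $\gamma(0+)=2$ to $\gamma(1)\approx1.398$. For every $\varepsilon\in(0,1)$ there is $N_0$ such that, for $N\ge N_0$ and all $K,L$ as in Theorem 3,*
$$L\le(1-\varepsilon)\gamma(N/K)K\ \Longrightarrow\ F_0(K,L)<N/2,$$
$$L\ge(1+\varepsilon)\gamma(N/K)K\ \Longrightarrow\ F_0(K,L)>N/2 .$$

*Proof.* The power series of $d$ has positive coefficients. Hence $\log d(e^y)$ is convex and $\gamma$ decreases. Also $d(x)/x$ increases from $1/4$, which gives $\gamma(0+)=2$. The same monotonicity shows that $Nd(N/K)-2Nd(N/L)$ is at most $-\varepsilon N^2/(4K)$ in the first case and at least $\varepsilon N^2/(8K)$ in the second. Both dominate the error in (15). ∎

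The last result treats the smallest training set. Its lower bound holds for any prior that gives the operator a bounded predictive density. The use of rearrangements for entropy inequalities follows [15].

**Theorem 4.** *Let $N\ge6$. If $X$ has any bounded density on $\mathbb R^N$ and $A$ is independent of $X$, then*
$$I(X;X+A)+D(P_{X+A}\|P_X)\ge\log N-2.5 .$$
*Moreover, $\log N-2.5\le F_0(N,N)\le\log N+1$.*

*Proof.* Let $p$ be the density of $X$ and $\ell(w)=-\mathbb E\log p(X+w)$. The formula in Lemma 1 holds with the same proof. If the minimum cost is finite, it is approached by the densities proportional to $e^{-\ell}\,1\{\|w\|\le n,\ \ell\le n\}$. For these attacks both terms of the cost $-h(A)-\mathbb E\log p(X+A)$ are finite, where $h$ is the differential entropy.

Replace the densities of $X$ and $A$ by their symmetric decreasing rearrangements, denoted by stars. This preserves $h(A)$. Riesz's inequality [16, Thm. 3.7] gives, for every $t>0$,
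$$\mathbb P\big(p(X+A)>t\big)\le\mathbb P\big(p^*(X^*+A^*)>t\big).$$
The cost therefore does not increase, and we may assume that both densities are symmetric decreasing.

Let $\tau(y)=\mathbb P(\|X\|>\|y\|)$, $\mu=\frac N2\log2$, and
$$\phi(x,y)=\mu\,1\{\angle(x,y)\le\pi/4\}-\tfrac\mu2\,\tau(y).$$
If $\|A\|<\|X\|$ and $X^{\mathsf T}A\ge0$, then $\angle(X,X+A)\le\pi/4$. These two conditions hold together with probability $\frac12\mathbb E\tau(A)$. The inequality $\int g_1g_2\le\int g_1^*g_2^*$ [16, Thm. 3.4] gives $\mathbb E\tau(X+A)\le\mathbb E\tau(A)$. Thus $\mathbb E\phi(X,X+A)\ge0$.

For an independent copy $X'$ of $X$, the variable $\tau(X')$ is uniform on $[0,1]$ and independent of $\angle(X,X')$. A spherical cap of angular radius $\pi/4$ has measure at most $2^{-N/2}$, because the sector of the unit ball that it spans lies in a ball of radius $1/\sqrt2$. Hence $\mathbb Ee^{\phi(X,X')}\le2\cdot(2/\mu)$. The Donsker–Varadhan inequality bounds the cost below by
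$$\mathbb E\phi(X,X+A)-\log\mathbb Ee^{\phi(X,X')}\ge\log(\mu/4)>\log N-2.5 .$$

For the upper bound take $K=L=N$ and use the notation of the proof of Theorem 3. Then $\mathbf B=\mathbf I$ and $\xi=G/|G_0|$, with $G_0\sim\mathcal N(0,1)$ independent of $G$. Jensen's inequality in $G$ gives
$$\varphi(w)-\log(1+\|w\|^2)\le\mathbb E\log\Big(1+\frac N{G_0^2\|w\|^2}\Big)\le\frac{\sqrt{2\pi N}}{\|w\|},$$
where the last step uses $\int_{\mathbb R}\log(1+k^2/y^2)\,dy=2\pi k$. Put $t=\frac{N+1}2\sqrt{2\pi N/(N-2)}$. Lemma 1, Jensen's inequality with $\mathbb E\|G\|^{-1}\le(N-2)^{-1/2}$, and the standard lower bound on Mills' ratio give
$$e^{-F_0(N,N)}\ge\mathbb E\exp\Big(-\frac{(N+1)\sqrt{2\pi N}\,|G_0|}{2\|G\|}\Big)\ge\mathbb Ee^{-t|G_0|}\ge\sqrt{\frac2\pi}\,\frac t{1+t^2}.$$
The ratio $\sqrt{\pi/2}\,(t+1/t)/N$ decreases in $N$ and is below $2.3<e$ at $N=6$. ∎

## 5. Numerical Results

The table evaluates the limit of $F_0(K,L)/F_0^\star$ as $N\to\infty$, which by (15) is $1+2d(N/K)-4d(N/L)$. The entry for $K=L=N$ follows from Theorem 4. The values come from the closed form and hold for every Jacobian of full column rank. Values below one favor the attacker.

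| $K/N$ | $L=K$ | $L=2K$ | $L/K\to\infty$ | Break-even $L/K$ |
|---|---|---|---|---|
| 1 | 0 | 1.386 | 2 | 1.398 |
| 1.5 | 0.549 | 1.073 | 1.451 | 1.719 |
| 2 | 0.693 | 1.033 | 1.307 | 1.805 |
| 5 | 0.893 | 1.004 | 1.107 | 1.930 |
| 10 | 0.948 | 1.001 | 1.052 | 1.966 |

With $K=2N$, learning raises the attacker's cost by $31\%$ against a fully informed operator. Against an operator with the same data, it lowers the cost by $31\%$.

The attack itself also changes. For $\sigma=0$, the minimizer of (5) is $u=\nu/(L+1)$, and (4) has covariance $L(L+1)\nu^{-2}\hat{\mathbf\Sigma}$. For $L=2N$ and large $N$, this is about four times the sample covariance used in [5].
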